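\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newcommand{\est}[1]{\underline{s_{#1}}}
\newcommand{\lst}[1]{\overline{s_{#1}}}
\newcommand{\ect}[1]{\underline{e_{#1}}}
\newcommand{\lct}[1]{\overline{e_{#1}}}
\newcommand{\Ot}{\tilde O}
\newcommand{\A}{\mathcal{A}}
\newcommand{\MI}{\mathit{MI}}
\newcommand{\LS}{\mathit{LS}}
\newcommand{\RS}{\mathit{RS}}
\newcommand{\ov}{\mathit{ov}}
\newcommand{\Av}{\mathit{Av}}
\newcommand{\Bx}{\mathit{Box}}

\begin{document}

\title{Filtering at Least as Much as Energetic Reasoning in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Energetic Reasoning (ER) is a strong filtering rule for the Cumulative constraint. Its checker runs in near-linear time, but the best published algorithm for its bound adjustments is quadratic in the number $n$ of activities. We give a sound deterministic algorithm that tightens every bound at least as much as one complete pass of ER, and possibly more. For integer data bounded by $U$ it runs in time $n^{3/2}\,\mathrm{polylog}(nU)$, whatever the number of distinct heights. We also give two reductions, which hold up to polylogarithmic factors. Reproducing the adjustments of ER exactly is at least as hard as $(\min,+)$-convolution of length $n$. Any sound algorithm that filters at least as much as ER is at least as hard as the $(\min,+)$-product of $\sqrt n\times\sqrt n$ matrices.
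\end{abstract}

\section{Introduction}

The Cumulative Scheduling Problem (CuSP) asks to schedule a set $\A$ of $n$ activities, without interruption, on a resource of capacity $C$. An activity $a$ has a fixed processing time $p_a\ge1$ and a fixed height $h_a\ge1$. Its start $s_a$ ranges over the integers of $[\est a,\lst a]$, and its end is $e_a=s_a+p_a$. A solution is a choice of starts such that
\[
\forall t:\quad \sum_{a\,:\,s_a\le t<e_a}h_a\le C .
\]
Constraint solvers express this condition by the \textsf{Cumulative} constraint~\cite{AB93}. Energetic Reasoning (ER)~\cite{BLN99} is among its strongest classical filtering rules, and its cost is the usual reason for leaving it out. Derrien and Petit~\cite{DP13} reduced the number of intervals that ER examines, and proposed to combine only its checker with a cheaper filtering rule. The checker has since become near-linear~\cite{OQ18,CSJP22}. For the adjustments, the best published bound that we know of is $O(n^2)$~\cite{CPSJ20}.

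This article obtains all the filtering of ER in subquadratic time. A solver does not need exactly the bounds of ER. It needs valid bounds that are at least as tight, and our results indicate that these are cheaper to compute. Let the data be integers bounded by $U$, and let $\Ot$ hide factors polynomial in $\log(nU)$.
\begin{itemize}
\item Valid bounds at least as tight as those of one pass of ER can be computed in time $\Ot(n^{3/2})$, for arbitrary heights (Theorem~\ref{th:main}).
\item If one can list exactly the activities that ER adjusts in time $\Ot(n^c)$, then $(\min,+)$-convolution of length $N$ with polynomially bounded integer entries takes time $\Ot(N^c)$ (Theorem~\ref{th:conv}).
\item If the first task can be done in time $\Ot(n^c)$, then the $(\min,+)$-product of $N\times N$ matrices with such entries takes time $\Ot(N^{2c})$ (Theorem~\ref{th:prod}). In particular, a near-linear algorithm would multiply Boolean matrices in near-quadratic time.
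\end{itemize}
The gain comes from one fact that ER ignores. ER lets every interval choose separately whether an activity is shifted left or right, whereas a schedule makes one choice for all intervals.

\section{Background}

All dates, heights and the capacity are integers in $[0,U]$, and $U$ is a power of two. We write $t^+=\max(t,0)$. We identify an interval $[x,y]\subseteq[0,U]$ with the point $(x,y)$. If $a$ starts at $t$, its overlap with $[x,y]$ is
\begin{equation}\label{eq:ov}
\ov_a(t;x,y)=\min(p_a,\;y-x,\;t+p_a-x,\;y-t)^+ .
\end{equation}
Let $\LS_a(x,y)$ and $\RS_a(x,y)$ be the overlaps for $t=\est a$ and $t=\lst a$. Since (\ref{eq:ov}) is unimodal in $t$, the \emph{minimum intersection} over all starts is $\MI_a=\min(\LS_a,\RS_a)$. The \emph{slack}, and the overlap available to $a$, are
\[
S(x,y)=C(y-x)-\sum_{a\in\A}h_a\MI_a(x,y),\qquad \Av_a=\MI_a+S/h_a .
\]

\begin{proposition}[ER~\cite{BLN99}]
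If $S(x,y)<0$ for some interval, there is no solution. Otherwise, if $\Av_a(x,y)<\LS_a(x,y)$, every solution satisfies $s_a\ge\lceil y-\Av_a(x,y)\rceil$.
\end{proposition}

The first test is the \emph{checker}. Reversing time gives the rule for upper bounds. A \emph{pass} of ER runs the checker, then applies both rules to all activities and all intervals with integer ends, using the initial domains.

\begin{definition}
An algorithm that either fails or returns new bounds \emph{dominates ER} if it never discards a solution, it fails whenever the checker fails, and every bound that it returns is at least as tight as the one given by a pass of ER.
\end{definition}

\paragraph{\bf Intervals of interest.}
Baptiste et al.~\cite{BLN99} showed that $O(n^2)$ intervals suffice for the checker. Schwindt~\cite{Sch98} and Derrien and Petit~\cite{DP13,DP14} found smaller families, still of quadratic size. The analysis of~\cite{DP13} locates the single point where $y\mapsto\MI_a(x,y)$ stops growing. In one of its cases this point is $\est a+\lct a-x$, so it moves with $x$. This case is the source of both our algorithm and our lower bounds.

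\paragraph{\bf Faster algorithms.}
Ouellet and Quimper~\cite{OQ18} observed that the slack has the Monge property and derived an $O(n\log^2n)$ checker. Carlier et al.~\cite{CSJP22} improved this to $O(n\,\alpha(n)\log n)$. The adjustments went from $O(n^3)$~\cite{BLN99} to $O(n^2\log n)$~\cite{Tes16,Tes18,OQ18} and then to $O(n^2)$~\cite{CPSJ20}. Non-preemption has also been used to strengthen the energy balance itself~\cite{Car22}. We use it to save time. The work above leaves two questions.
\begin{enumerate}
\item Can ER be dominated in subquadratic time, for arbitrary heights?
\item Can the adjustments be made near-linear, like the checker?
\end{enumerate}
Sections~\ref{sec:char}--\ref{sec:algo} answer the first question positively. Section~\ref{sec:lower} gives a barrier for the second.

\section{A Two-Sided Characterization}\label{sec:char}

The \emph{breakpoints} of $a$ are $\est a,\lst a,\ect a,\lct a$. Let
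\[
m_a=\min(\ect a,\lst a),\quad M_a=\max(\ect a,\lst a),\quad z_a=\est a+\lct a=m_a+M_a .
\]
Let $\Bx_a=[\est a,m_a]\times[M_a,\lct a]$. The \emph{tips} of $a$ are the corners $(\est a,\lct a)$ and $(m_a,M_a)$ of this box. Both lie on the line $x+y=z_a$. We have
\[
D_a:=\LS_a-\RS_a=\gamma_a(y)-\gamma_a(x),\qquad
\gamma_a(t)=\min(t-\est a,\;m_a-\est a,\;\lct a-t)^+ .
\]
A \emph{rectangle} is a set $Q=[x_1,x_2]\times[y_1,y_2]$ with integers $0\le x_1\le x_2\le y_1\le y_2\le U$. Distances in the plane are taken in the maximum norm.

\begin{lemma}\label{lem:geom}
Let $a$ be an activity and $Q$ a rectangle.
\begin{enumerate}
\item[(i)] $D_a\ge0$ if $x+y\le z_a$, and $D_a\le0$ if $x+y\ge z_a$. On $\Bx_a$, $D_a=z_a-x-y$.
\item[(ii)] If $Q\not\subseteq\Bx_a$ and no breakpoint of $a$ is interior to a side of $Q$, then $D_a\ge0$ on all of $Q$ or $D_a\le0$ on all of $Q$.
\item[(iii)] Let $Q$ be a square of side $\Delta$, at distance more than $\Delta$ from both tips of $a$. If $Q$ meets the line $x+y=z_a$, then $Q\subseteq\Bx_a$ or $D_a=0$ on $Q$.
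\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\gamma_a$ is unimodal and symmetric about $z_a/2$. On the box, $\gamma_a(x)=x-\est a$ and $\gamma_a(y)=\lct a-y$.

(ii) One of $x\le\est a$, $y\le M_a$, $x\ge m_a$, $y\ge\lct a$ holds on all of $Q$. The first two give $D_a\ge0$ and the last two give $D_a\le0$.

(iii) Take $(x_0,y_0)\in Q$ on the line. Then $|x_0-\est a|>\Delta$ and $|x_0-m_a|>\Delta$. If $\est a<x_0<m_a$, then $Q\subseteq\Bx_a$. If $x_0<\est a$, then $x\le\est a$ and $y\ge\lct a$ on $Q$. If $x_0>m_a$, then $m_a\le x\le y\le M_a$ on $Q$. In the last two cases $\gamma_a(x)=\gamma_a(y)$. \qed
\end{proof}

The next lemma restates known facts: (i) is the Monge property of~\cite{OQ18}, and (ii) is a form of the case analysis of~\cite{DP13}.

\begin{lemma}\label{lem:monge}
Let $Q$ be a rectangle.
\begin{enumerate}
\item[(i)] For intervals $I,I'\in Q$, we have $S(I\cup I')+S(I\cap I')\le S(I)+S(I')$.
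\item[(ii)] If no breakpoint is interior to the $x$-side of $Q$, then $S=G(y)+\chi(x+y)$ on $Q$. Here $G$ is piecewise linear with kinks only at breakpoints, and $\chi$ is convex and piecewise linear with integer kinks.
\end{enumerate}
Both statements remain true if a linear form is added to $S$.
\end{lemma}

\begin{proof}
(i) Write
\[
\MI_a(x,y)=\bigl|[x,y]\cap[\lst a,\ect a]\bigr|+\int_0^{m_a-\est a}\mathbf 1[x\le\est a+u]\;\mathbf 1[y\ge\lct a-u]\,du ,
\]
where the first term is zero if $\lst a>\ect a$. The first term is modular, as is any linear form, and each integrand is supermodular.

(ii) We have $-\MI_a=-\RS_a+(-D_a)^+$. If the $x$-side lies in $[\est a,m_a]$, then $(-D_a)^+=(x+y-z_a)^+-(y-\lct a)^+$. Otherwise $(-D_a)^+$ is $0$ on all of $Q$, or $\gamma_a(x)-\gamma_a(y)$ on all of $Q$. All terms that depend on $x$ alone are affine, and we absorb them by writing $x=(x+y)-y$. \qed
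\end{proof}

A \emph{placement} $\sigma$ gives each activity an integer start $\sigma_a\in[\est a,\lst a]$. It need not respect the capacity. Let
\[
R_\sigma(x,y)=C(y-x)-\sum_{a\in\A}h_a\,\ov_a(\sigma_a;x,y).
\]
Then $R_\sigma\le S$, and $R_\sigma\ge0$ if $\sigma$ is a solution. We replace the exact minimization of the slack by the following weaker task.

\begin{definition}
Let $Q$ be a compact set of intervals and $\ell(x,y)$ a linear form. An \emph{estimate} for $(Q,\ell)$ is a number $v$ such that
\begin{equation}\label{eq:est}
\max_\sigma\,\min_Q\,(R_\sigma+\ell)\;\le\;v\;\le\;\min_Q\,(S+\ell).
\end{equation}
\end{definition}

The left inequality will give soundness, and the right one domination. We use three simple facts.
\begin{itemize}
\item The exact minimum of $S+\ell$ is an estimate.
\item Take subsets of $Q$, one of which contains a minimizer of $S+\ell$ on $Q$. Then the least of their estimates is an estimate for $Q$.
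\item If $Q$ is a rectangle and $\ell$ has integer coefficients, both ends of (\ref{eq:est}) are integers. Indeed, $S$ and $R_\sigma$ are affine on each triangle cut out by the lines $x=c$, $y=c$, $x+y=c$ with $c\in\mathbb Z$. So a number within $1/4$ of an estimate rounds to an estimate.
\end{itemize}

To \emph{fix} a set $B\subseteq\A$ is to reduce the domain of each $a\in B$ to $\{\lst a\}$. We write $S^B$ for the slack of the resulting instance. The next lemma replaces all the moving points of $B$ by a single Lagrangian multiplier.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $Q$ be a rectangle with $Q\subseteq\Bx_a$ for all $a\in B$. Let $h(B)=\sum_{a\in B}h_a$ and
\[
\varphi(z)=\sum_{a\in B}h_a(z-z_a)^+,\qquad \psi(\tau)=\min_{0\le z\le2U}\bigl(\varphi(z)-\tau z\bigr).
\]
Then $S=S^B+\varphi(x+y)$ on $Q$. Moreover, let $V$ be a continuous function such that $V(\tau)$ is an estimate for $(Q,\ell+\tau(x+y))$ in the instance where $B$ is fixed. Then
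\[
v=\max_{0\le\tau\le h(B)}\bigl(V(\tau)+\psi(\tau)\bigr)
\]
is an estimate for $(Q,\ell)$ in the original instance.
\end{lemma}

\begin{proof}
The identity follows from Lemma~\ref{lem:geom}(i). Write $z=x+y$. For every $\tau$ and every point of $Q$,
\[
V(\tau)+\psi(\tau)\le(S^B+\ell+\tau z)+(\varphi(z)-\tau z)=S+\ell .
\]
This is the right inequality of (\ref{eq:est}).

Now let $\sigma$ be a placement. For $a\in B$ write $\sigma_a=\theta_a\est a+(1-\theta_a)\lst a$ with $\theta_a\in[0,1]$. For $(x,y)\in\Bx_a$ and $t\in[\est a,\lst a]$, the overlap equals $\min(t+p_a,y)-\max(t,x)$, which is concave in $t$. Hence on $Q$
\[
\ov_a(\sigma_a;x,y)\ge\theta_a\LS_a+(1-\theta_a)\RS_a=\RS_a+\theta_a(z_a-z).
\]
Let $\tau=\sum_{a\in B}h_a\theta_a$ and $\kappa=\sum_{a\in B}h_a\theta_az_a$. These numbers do not depend on the interval. Let $\sigma'$ be $\sigma$ with each $a\in B$ moved to $\lst a$. Then $R_\sigma\le R_{\sigma'}+\tau z-\kappa$ on $Q$, and $\sigma'$ is a placement of the instance where $B$ is fixed. So $\min_Q(R_\sigma+\ell)\le V(\tau)-\kappa$. Finally $\varphi(z)\ge\tau z-\kappa$ for all $z$, so $-\kappa\le\psi(\tau)$. Thus $\min_Q(R_\sigma+\ell)\le v$. \qed
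\end{proof}

\section{Computing Estimates}\label{sec:est}

This section proves the following statement.

\begin{proposition}\label{prop:batch}
Let $q$ pairs $(Q,\ell)$ be given, where $Q$ is a rectangle and $\ell=h(\varepsilon x+\varepsilon'y)$, with $h\in\{0,\dots,U\}$ and $\varepsilon,\varepsilon'\in\{-1,0,1\}$ depending on the pair. Estimates for all pairs can be computed in time $\Ot((n+q)\sqrt n)$.
\end{proposition}

We use standard data structures~\cite{BCKO08}: orthogonal range sums in fixed dimension, segment trees, and lower envelopes of lines or planes. On $k$ objects, each is built in time $\Ot(k)$ and answers a query in time $\Ot(1)$.

\paragraph{\bf Evaluation.}
For $z\in\mathbb R$, start $a$ at $\est a$ if $z_a\le z$ and at $\lst a$ otherwise. Let $F_z(t)$ be $Ct$ minus the energy of this placement in $[0,t]$. By Lemma~\ref{lem:geom}(i),
\begin{equation}\label{eq:F}
S(x,y)=F_{x+y}(y)-F_{x+y}(x).
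\end{equation}
For $Q=[x_1,x_2]\times[y_1,y_2]$ let $z(Q)=x_1+y_1$ and
\[
B(Q)=\{a\in\A:\ Q\subseteq\Bx_a,\ z_a>z(Q)\}.
\]
Range sums give $F_z(t)$ and $S(x,y)$ in time $\Ot(1)$. For $B=B(Q)$ they also give $h(B)$ and $\varphi(z)$, and a binary search then gives $\psi(\tau)$.

Suppose that in Lemma~\ref{lem:dec} we have $B=B(Q)$, that $\ell$ has integer coefficients, and that $V$ is concave, has slopes in $[0,2U]$ and can be evaluated in time $\Ot(1)$. Then $V+\psi$ is concave and $2U$-Lipschitz. We maximize it over the multiples of $1/(8U)$ by binary search and round the value. This yields an estimate in time $\Ot(1)$. We call this procedure \emph{decoupling $Q$}. Note that $\tau\mapsto\min_Q(S^B+\ell+\tau(x+y))$ is always concave with slopes in $[0,2U]$.

\paragraph{\bf Slabs.}
A \emph{dyadic} interval is an interval $[i2^j,(i+1)2^j]\subseteq[0,U]$ with $i,j\in\mathbb N$. A \emph{slab} is a maximal dyadic interval with at most $\sqrt n$ breakpoints, counted with multiplicity, in its interior. The slabs tile $[0,U]$. At most $4\sqrt n$ dyadic intervals of each length exceed the limit, so there are $\Ot(\sqrt n)$ slabs. For a slab $J$, let $\A_J$ be the set of activities with a breakpoint interior to $J$. Then $|\A_J|\le\sqrt n$.

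On $J$, the activities outside $\A_J$ contribute an affine function to $F_z$. As $z$ varies, those of $\A_J$ contribute one of $O(\sqrt n)$ functions, each with $O(\sqrt n)$ pieces. For each of these functions we store the convex hulls of its vertices in a segment tree. This takes time $\Ot(n^{3/2})$ over all slabs. We can then minimize $\pm F_z(t)+\mu t$ over any subinterval of a slab in time $\Ot(1)$, for any $z$ and $\mu$. We call this a \emph{profile query}.

\medskip
The first lemma collects what the Monge property gives exactly. Part (c) is the monotonicity argument of Topkis~\cite{Top78}.

\begin{lemma}\label{lem:exact}
Let $Q$ be a rectangle with $\rho$ breakpoints interior to its $x$-side and $\rho'$ interior to its $y$-side.
\begin{enumerate}
\item[(a)] Let integers $c_0\le\dots\le c_k$, $k\ge1$, subdivide the $y$-side. In time $\Ot(\rho+k)$ one can find at most $\rho+k$ rectangles $E\times[c_{j-1},c_j]\subseteq Q$, with no breakpoint interior to $E$, one of which contains a minimizer of $S+\ell$ on $Q$.
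\item[(b)] An integer minimizer of $S+\ell$ on $Q$ can be found in time $\Ot(1+\rho+\rho')$.
\item[(c)] If $\varepsilon\varepsilon'\le0$, the minima of $S+h(\varepsilon x+\varepsilon'y)$ on $Q$ for $q$ given values of $h$ can be found in time $\Ot(q+\rho+\rho')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\xi(y)$ be the least $x$ that minimizes $S+\ell$ for a given $y$. By Lemma~\ref{lem:monge}(i), $\xi$ is non-increasing. By Lemma~\ref{lem:monge}(ii), $\xi(c_j)$ is found with one binary search between each pair of consecutive breakpoints. Compute it for the median $j$, split the $x$-side at that value, and recurse on both halves. Each level of recursion costs $\Ot(\rho+k)$. Some minimizer lies in one of the rectangles $[\xi(c_j),\xi(c_{j-1})]\times[c_{j-1},c_j]$. Their $x$-sides have disjoint interiors, and we cut them at the breakpoints.

(b) Apply (a), subdividing the $y$-side at its breakpoints. On each resulting rectangle, $S+\ell$ is an affine function plus a convex function of $x+y$. So it attains its minimum on the boundary, and four binary searches find it.

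(c) Let $u=\varepsilon x+\varepsilon'y$ and $T_h=S+hu$. Suppose that $\varepsilon\ge0\ge\varepsilon'$, so that $u$ does not increase when the interval grows. Let $I$ minimize $T_h$ and $I'$ minimize $T_{h'}$, where $h<h'$. Adding $(h'-h)\,u(I\cup I')\le(h'-h)\,u(I')$ to the Monge inequality for $T_h$ gives
\[
T_h(I\cap I')+T_{h'}(I\cup I')\le T_h(I)+T_{h'}(I').
\]
Hence $I\cap I'$ minimizes $T_h$ and $I\cup I'$ minimizes $T_{h'}$. Find a minimizer $I$ for the median value of $h$ by (b). Larger values have a minimizer that contains $I$, and smaller values have one contained in $I$. These conditions define two subrectangles whose sides have disjoint interiors, and we recurse on both. The case $\varepsilon\le0\le\varepsilon'$ follows by negating $h$ and $u$. \qed
\end{proof}

\begin{lemma}\label{lem:strip}
After preprocessing in time $\Ot(n^{3/2})$, an estimate for $(E\times J,\ell)$ can be computed in time $\Ot(1)$ whenever $E\times J$ is a rectangle, $J$ is a slab, no breakpoint is interior to $E$, and $\ell$ has integer coefficients in $[-U,U]$.
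\end{lemma}

\begin{proof}
\emph{Case 1: $E$ is a point $x$.}
Let $\Phi_J=-\sum_{a\in\A_J}h_a\MI_a$. On $[0,\min J]\times J$, this function is affine on each face of an arrangement of $O(\sqrt n)$ lines of the forms $x=c$, $y=c$ and $x+y=c$, the boundary included. The arrangement has $O(n)$ edges.

For given $x$ and $\mu$, the minimum of $\Phi_J(x,y)+\mu y$ over $y\in J$ is attained on an edge of the second or third form. On such an edge the value is $\alpha x+\beta+\mu c$ or $(\alpha x+\beta+\mu c)-\mu x$, where $\alpha,\beta,c$ depend only on the edge. Store the edges in a segment tree according to their $x$-ranges. At each node, and for each of the two forms, store the lower envelope of the planes $(x,\mu)\mapsto\alpha x+\beta+\mu c$. This takes time $\Ot(n)$ per slab, and gives the minimum in time $\Ot(1)$.

Let $Q=\{x\}\times J$ and $B=B(Q)$. The set $B$ is disjoint from $\A_J$. By Lemma~\ref{lem:geom}(ii), an activity outside $\A_J$ contributes to $S^B$ either $-h_a\LS_a$ on all of $Q$ or $-h_a\RS_a$ on all of $Q$. So $S^B-\Phi_J$ is affine on $Q$, and its values at the two ends determine it. We can therefore compute $\min_Q(S^B+\ell+\tau(x+y))$ in time $\Ot(1)$, and we decouple $Q$.

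\smallskip\noindent
\emph{Case 2: $E=[x_1,x_2]$ with $x_1<x_2$.}
By Lemma~\ref{lem:monge}(ii), $S+\ell=G(y)+\chi(x+y)$. Each increment of $\chi$ is a difference of two values of $S+\ell$ with the same $y$. So a binary search finds an integer minimizer $z^*$ of $\chi$ over the range of $x+y$. For each $y$, a best $x$ is the point of $E$ nearest to $z^*-y$. Hence a minimizer lies on $\{x_1\}\times J$, on $\{x_2\}\times J$, or on the segment $x+y=z^*$. Case~1 handles the first two sets. On the segment, (\ref{eq:F}) gives $S=F_{z^*}(y)-F_{z^*}(z^*-y)$. The last term is affine in $y$, so a profile query gives the exact minimum. \qed
\end{proof}

Lemma~\ref{lem:exact}(c) does not cover the forms $\nu(x+y)$, whose minimizers need not be nested. The next lemma treats them. For a union $X$ of consecutive slabs to the left of a slab $J$, let $X_J$ be the union of those slabs of $X$ that are at least as long as $J$.

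\begin{lemma}\label{lem:diag}
After preprocessing in time $\Ot(n^{3/2})$, an estimate for $(X_J\times J,\,\nu(x+y))$ can be computed in time $\Ot(1)$, for any such $X$ and $J$ with $X_J\ne\emptyset$ and any integer $\nu\in[-U,U]$.
\end{lemma}

\begin{proof}
Fix $J$ and let $\Delta$ be its length. Take each slab to the left of $J$ of length at least $\Delta$. Cut it at $\Delta\lfloor b/\Delta\rfloor$ and $\Delta\lceil b/\Delta\rceil$ for each of its interior breakpoints $b$. This gives $\Ot(n)$ pieces $E$, each of length at least $\Delta$. We call the rectangles $E\times J$ \emph{items}. There are $\Ot(n^{3/2})$ items over all $J$, and their interiors are disjoint.

If a breakpoint is interior to $E$, then $E\times J$ is a \emph{dyadic square}, that is, a product of two dyadic intervals of equal length. A dyadic square is \emph{clear} if its distance to every tip exceeds its side. We first obtain estimates for one item in time $\Ot(1)$.

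\smallskip\noindent
\emph{Case 1: no breakpoint is interior to $E$.} Use Lemma~\ref{lem:strip}.

\smallskip\noindent
\emph{Case 2: the item is a clear square $Q$.} We claim that on any clear square
\begin{equation}\label{eq:clear}
S^{B(Q)}(x,y)=F_{z(Q)}(y)-F_{z(Q)}(x).
\end{equation}
An activity with $z_a\le z(Q)$ contributes $\LS_a$ to both sides, and an activity of $B(Q)$ contributes $\RS_a$ to both. For any other activity, either $x+y<z_a$ on all of $Q$, or $D_a=0$ on $Q$ by Lemma~\ref{lem:geom}(iii). In both cases $\MI_a=\RS_a$. This proves (\ref{eq:clear}). Two profile queries now minimize $S^{B(Q)}$ plus any linear form, and we decouple $Q$.

\smallskip\noindent
\emph{Case 3: the item is a square $Q_0$ that is not clear.} Let $B=B(Q_0)$. Split $Q_0$ recursively into four until every square is clear or has side $1$. Call the final squares \emph{leaves}. For each side length, a tip prevents at most $16$ dyadic squares from being clear. So there are $O(n\log U)$ leaves over all items and all $J$.

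For each leaf $Q$ we build a concave piecewise linear function $V_Q$ with $O(\sqrt n)$ pieces and slopes in $[0,2U]$. For every real $\nu$, the value $V_Q(\nu)$ will be an estimate for $(Q,\nu(x+y))$ in the instance where $B$ is fixed. If $Q$ has side $1$, we take the exact minimum over its four corners.

Otherwise $Q$ is clear. Let $B'=B(Q)\setminus B$. For $a\in B'$ we have $z_a>z(Q)\ge z(Q_0)$, so $\Bx_a$ contains $Q$ but not $Q_0$. Hence $a$ has a breakpoint interior to a side of $Q_0$. Each side lies in a slab, so $|B'|\le2\sqrt n$ and $B'$ can be listed in time $\Ot(\sqrt n)$.

On $Q$, the function $S^{B\cup B'}$ differs from (\ref{eq:clear}) by the affine function $\sum_{a\in B\setminus B(Q)}h_a(x+y-z_a)$, which range sums provide. It is thus a function of $x$ plus a function of $y$, each with $O(\sqrt n)$ pieces. So $V'(\nu)=\min_Q(S^{B\cup B'}+\nu(x+y))$ is the sum of two lower envelopes of $O(\sqrt n)$ lines. Apply Lemma~\ref{lem:dec} to the set $B'$, in the instance where $B$ is fixed. With $\psi'$ the function $\psi$ of $B'$, we may take
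\[
V_Q(\nu)=\max_{0\le\tau\le h(B')}\bigl(V'(\nu+\tau)+\psi'(\tau)\bigr).
\]
This is a supremal convolution of two concave functions with $O(\sqrt n)$ pieces. It is obtained by merging their lists of slopes, in time $\Ot(\sqrt n)$. Its coefficients are rationals of $O(\log(nU))$ bits.

We store $\min_QV_Q$, over the leaves of $Q_0$, as a lower envelope of lines. It is concave and gives estimates for $Q_0$ in the instance where $B$ is fixed. So we can decouple $Q_0$. The total preprocessing time of Case~3 is $\Ot(n\cdot\sqrt n)$.

\smallskip\noindent
\emph{Combining items.} Number the items of $J$ from left to right, and treat the odd and the even ones separately. Every piece has length at least $\Delta$. Hence, within one class, $x+y$ is never larger on an item than on a later item. Build a balanced binary tree on each class. We adapt the bridges of Overmars and van Leeuwen~\cite{OL81} to estimates.

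Consider a node whose children cover the sets $Q^-$ and $Q^+$ and provide estimates $v^-(\nu)$ and $v^+(\nu)$. Choose $\zeta$ with $x+y\le\zeta$ on $Q^-$ and $x+y\ge\zeta$ on $Q^+$. By bisection, find an integer $\nu_0\in[-U-1,U]$ such that
\[
v^-(\nu_0)>v^+(\nu_0)\quad\text{and}\quad v^-(\nu_0+1)\le v^+(\nu_0+1),
\]
where a condition counts as true if its argument lies outside $[-U,U]$. The bisection needs no monotonicity. For $\nu\ge\nu_1:=\nu_0+1$, the node returns
\[
\min\bigl(v^-(\nu),\,w\bigr),\qquad w=v^+(\nu_1)+(\nu-\nu_1)\zeta .
\]
As $x+y\ge\zeta$ on $Q^+$, we have $w\le\min_{Q^+}(S+\nu(x+y))$. As $x+y\le\zeta$ on $Q^-$, every placement satisfies
\[
\min_{Q^-}\bigl(R_\sigma+\nu(x+y)\bigr)\le v^-(\nu_1)+(\nu-\nu_1)\zeta\le w .
\]
So the returned value is an estimate for $Q^-\cup Q^+$. For $\nu\le\nu_0$ the node returns $\min(v^+(\nu),\,v^-(\nu_0)+(\nu-\nu_0)\zeta)$, which is an estimate by the symmetric argument.

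The node stores $v^+(\nu_1)$ and $v^-(\nu_0)$. A query then descends into one child only and takes time $\Ot(1)$. Each node is built with $O(\log U)$ queries to its children. Finally, $X_J\times J$ is a run of consecutive items, so it is the union of $\Ot(1)$ nodes. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:batch}]
Reversing time maps slabs to slabs and exchanges the roles of $x$ and $y$. So we may also use the mirror images of Lemmas~\ref{lem:exact}--\ref{lem:diag}. Split each side of a given rectangle into at most two \emph{short} parts, each inside a slab, and at most one \emph{long} part, which is a union of consecutive slabs. It suffices to treat each product $X\times Y$ of two parts.

\smallskip\noindent
\emph{Case 1: both parts are short.} Lemma~\ref{lem:exact}(b) takes time $\Ot(\sqrt n)$.

\smallskip\noindent
\emph{Case 2: exactly one part is short,} say $X$. Apply Lemma~\ref{lem:exact}(a), subdividing $Y$ into its slabs. Apply Lemma~\ref{lem:strip} to each of the $\Ot(\sqrt n)$ resulting rectangles.

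\smallskip\noindent
\emph{Case 3: both parts are long and $\varepsilon\varepsilon'=1$.} Apply Lemma~\ref{lem:diag} to each slab of $Y$, and its mirror image to each slab of $X$. These $\Ot(\sqrt n)$ calls cover $X\times Y$.

\smallskip\noindent
\emph{Case 4: both parts are long and $\varepsilon\varepsilon'\le0$.} Fix a balanced binary tree on the slabs. Split $X\times Y$ into $\Ot(\sqrt n)$ products of a slab with a node of this tree. For each such product and each sign pattern, answer all requests together by Lemma~\ref{lem:exact}(c). For a fixed slab, $\rho+\rho'$ sums to $\Ot(n)$ over all nodes. The total time is $\Ot(n\sqrt n+q\sqrt n)$. \qed
\end{proof}

\section{The Filtering Algorithm}\label{sec:algo}

Let $\est a\le t\le t'\le\lst a$ be integers. Table~\ref{tab:regions} lists four regions of intervals, each with an affine function $\omega$. By (\ref{eq:ov}), in each region $\omega(x,y)\le\ov_a(s;x,y)$ for every start $s\in[t,t']$.

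\begin{table}[ht]
\centering
\caption{Regions used to refute the starts $[t,t']$ of activity $a$.}\label{tab:regions}
\begin{tabular}{|c|l|l|}\hline
region & conditions & $\omega(x,y)$\\\hline
1 & $t'\le x\le t'+p_a\le y$ & $t+p_a-x$\\
2 & $x\le t$ and $t'+p_a\le y$ & $p_a$\\
3 & $t'\le x\le y\le t+p_a$ & $y-x$\\
4 & $x\le t\le y\le t+p_a$ & $y-t'$\\\hline
\end{tabular}
\end{table}

Assume that the checker has passed. The procedure $\textsc{Test}(a,t,t')$ looks for a negative value of
\[
T=S+h_a(\RS_a-\omega)
\]
in the four regions. It splits them into $O(\log^2U)$ parts, as follows.

Regions 1, 2 and 4 are rectangles. We cut their sides at $\lst a$ and $\lct a$. For region 3, if it is not empty, we cut $[t',t+p_a]$ at $\lst a$ and then into $O(\log U)$ dyadic intervals. Any two of these define a rectangle. On each rectangle obtained so far, $T-S$ is a constant plus a form $h_a(\varepsilon x+\varepsilon'y)$ with $\varepsilon,\varepsilon'\in\{-1,0,1\}$. The test \emph{succeeds} if, on one of them, the estimate plus the constant is negative.

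The remaining intervals of region 3 have both ends in the same dyadic interval $I$. If $I\subseteq[\lst a,\lct a]$, then $T=S\ge0$ on them. Otherwise $I$ lies to the left of $\lst a$ and $T=S-h_a(y-x)$. Let $\eta_I$ be the largest integer $h$ such that $S(x,y)\ge h(y-x)$ for all $[x,y]\subseteq I$. The test also succeeds if $h_a>\eta_I$ for some $I$ of this second kind.

If no breakpoint is interior to $I$, then $S$ is proportional to $y-x$ on its subintervals, and one evaluation gives $\eta_I$. For the $O(n\log U)$ other dyadic intervals we precompute $\eta_I$ bottom-up. It is the least of the values of the two halves $I',I''$ and of the largest $h$ with $S\ge h(y-x)$ on $I'\times I''$. A binary search with Lemma~\ref{lem:exact}(b) finds the latter. The total time is $\Ot(n)$.

\begin{algorithm}[ht]
\caption{Filtering of the lower bounds.}\label{alg:main}
\lIf{the ER checker fails}{fail}
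\ForEach{$a\in\A$, all in lockstep}{
  $t\leftarrow\est a$\;
  \For{three rounds}{
    $lo\leftarrow t-1$; \ $hi\leftarrow\lst a+1$\;
    \While{$hi-lo>1$}{
      $t'\leftarrow\lfloor(lo+hi)/2\rfloor$\;
      \leIf{$\textsc{Test}(a,t,t')$ succeeds}{$lo\leftarrow t'$}{$hi\leftarrow t'$}
    }
    $t\leftarrow hi$\;
    \lIf{$t>\lst a$}{fail}
  }
  output $s_a\ge t$\;
}
\end{algorithm}

\begin{theorem}\label{th:main}
For $n$ activities with integer data in $[0,U]$, Algorithm~\ref{alg:main} and its mirror image together dominate ER and run in deterministic time $\Ot(n^{3/2})$.
\end{theorem}

\begin{proof}
\emph{Time.} The checker takes time $\Ot(n)$~\cite{OQ18}. All tests refer to the initial domains. There are $O(\log U)$ steps, each with at most one test per activity. A step is thus one batch of $\Ot(n)$ requests to Proposition~\ref{prop:batch}.

\smallskip\noindent
\emph{Soundness.} Let $\sigma$ be a solution with $\sigma_a\in[t,t']$. Let $\sigma'$ be the placement obtained by moving $a$ to $\lst a$. In each region,
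\[
R_{\sigma'}+h_a(\RS_a-\omega)=R_\sigma+h_a\bigl(\ov_a(\sigma_a;x,y)-\omega\bigr)\ge0 .
\]
By the left inequality of (\ref{eq:est}), no rectangle makes the test succeed. As $S\ge R_{\sigma'}$, we have $T\ge0$, so no value $\eta_I$ does either. The algorithm therefore skips only starts that belong to no solution.

\smallskip\noindent
\emph{Domination.} Suppose that the algorithm does not fail, and that $[x,y]$ satisfies $\Av_a<\LS_a$. Let $b=\lceil y-\Av_a\rceil$. Since $0\le\MI_a\le\Av_a<\LS_a$, we have $\MI_a=\RS_a$, and so $T(x,y)=h_a(\Av_a-\omega)$. By (\ref{eq:ov}), every integer start in $[\est a,b)$ has overlap greater than $\Av_a$. In particular $b\le\lst a$.

Let $\est a\le t\le t'<b$, and suppose that neither $x$ nor $y-p_a$ lies strictly between $t$ and $t'$. The overlaps at $t$ and $t'$ are positive, and one of four cases holds.
\begin{enumerate}
\item If $t'\le\min(x,y-p_a)$, then $(x,y)$ is in region 1.
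\item If $x\le t\le t'\le y-p_a$, it is in region 2.
\item If $y-p_a\le t\le t'\le x$, it is in region 3.
\item If $\max(x,y-p_a)\le t$, it is in region 4.
\end{enumerate}
In each case $\omega(x,y)$ equals the overlap at $t$ or at $t'$. So $T(x,y)<0$, and $\textsc{Test}(a,t,t')$ succeeds by the right inequality of (\ref{eq:est}) or by the definition of $\eta_I$.

Now suppose that a round moves from $t$ to some $t''<b$. Then $\textsc{Test}(a,t,t'')$ was run and did not succeed. So $x$ or $y-p_a$ lies strictly between $t$ and $t''$. This can happen in at most two rounds. Hence $t\ge b$ after three rounds. \qed
\end{proof}

\section{Lower Bounds and Future Work}\label{sec:lower}

The $(\min,+)$-convolution of two sequences has entries $\min_{i+j=l}(X_i+Y_j)$. Up to a transposition, the $(\min,+)$-product of two matrices has entries $\min_i(X_{i\beta}+Y_{i\alpha})$. In both theorems, $c\ge1$ is a constant and the inputs have integer entries in $[-W,W]$.

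\begin{theorem}\label{th:conv}
Suppose that, on instances that pass the checker, the set of activities whose lower bound is raised by a pass of ER can be computed in time $\Ot(n^c)$. Then $(\min,+)$-convolution of length $N$ can be computed in time $N^c\,\mathrm{polylog}(NW)$.
\end{theorem}

\begin{theorem}\label{th:prod}
Suppose that some algorithm dominates ER in time $\Ot(n^c)$. Then the $(\min,+)$-product of $N\times N$ matrices can be computed in time $N^{2c}\,\mathrm{polylog}(NW)$.
\end{theorem}

By the usual simultaneous binary search~\cite{VW18}, it suffices to solve $O(\log W)$ threshold problems. In such a problem each output entry comes with an integer $Z$, and we must decide for each entry whether its sum with $Z$ is negative. After tripling $W$ we may assume $|Z|\le W$.

Theorem~\ref{th:prod} needs actual schedules, because a dominating algorithm may remove any start that belongs to no solution. The next lemma provides them.

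\paragraph{\bf Prescribing the slack.}
Divide time into unit slots numbered $-\Lambda,\dots,\Lambda$. For $u,v\ge1$, we call slot $-u$ \emph{left slot $u$} and slot $v$ \emph{right slot $v$}. For $u,v\ge0$, let $\langle u,v\rangle$ be the interval formed by the slots $-u,\dots,v$.

A \emph{bundle} of amount $P$ is a set of $O(\log P)$ activities of duration $1$ with a common window, whose heights sum to $P$ and have every integer of $[0,P]$ as a subset sum. Powers of two and one remainder suffice. A \emph{bridge} is a bundle whose window runs from a left slot to a right slot. Let $br(u,v)$ be the total amount of the bridges whose window lies in $\langle u,v\rangle$.

\begin{lemma}\label{lem:real}
Take some bridges and some other activities, called \emph{long}, with all windows inside the slots. Let $\mathcal E$ be their total energy $\sum h_ap_a$, and let $f,g:\{0,\dots,\Lambda\}\to\mathbb Z$. One can choose $C$ and add $O(\Lambda)$ bundles and fixed activities, with numbers polynomial in the given ones, such that:
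\begin{enumerate}
\item[(a)] the slack of $\langle u,v\rangle$ is $f(u)+g(v)-br(u,v)-\sum_{a\text{ long}}h_a\MI_a$;
\item[(b)] every other non-empty interval of slots has slack greater than $\mathcal E$;
\item[(c)] if the long activities are placed so that their energy in each $\langle u,v\rangle$ is at most $f(u)+g(v)-br(u,v)$, then this placement extends to a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_0=f(0)+g(0)$, $c_{-u}=f(u)-f(u-1)$ and $c_v=g(v)-g(v-1)$. Let $P=\sum_k|c_k|+2\mathcal E+1$ and $C=2P$. In slot $0$ put a fixed activity of height $2P-c_0$. In each slot $k\ne0$ put a fixed activity of height $P-c_k$. Also give this slot a bundle of amount $P$, whose window is slot $k$ together with its neighbour towards $0$.

In $\langle u,v\rangle$, exactly the bundles of its own slots have a non-zero minimum intersection. So slot $k$ contributes $c_k$, which gives (a). In an interval that avoids slot $0$, the bundle of the innermost slot has minimum intersection zero. The slack is then at least $P-\sum_k|c_k|-\mathcal E>\mathcal E$, which gives (b).

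For (c), let $c'_k$ be $c_k$ minus the load of the long activities in slot $k$. We build a network with uncapacitated arcs. Slot $k$ supplies $(-c'_k)^+$ and can absorb $(c'_k)^+$. If $k\ne0$, it has an arc to its neighbour towards $0$. Each bridge supplies its amount and has arcs to its two end slots.

By Gale's theorem~\cite{Gal57}, an integer flow routes all the supply provided that every set of nodes without outgoing arcs can absorb its own supply. A non-empty set of this kind consists of some $\langle u,v\rangle$ and some bridges inside it. So this condition follows from the hypothesis of (c).

The network is acyclic and its total supply is at most $P$. Hence no arc carries more than $P$. Split each bridge between its end slots as the flow prescribes. From the bundle of slot $k$, place the flow leaving $k$ in the neighbouring slot and the rest in slot $k$. The load of slot $k$ is then $C-(c'_k)^+$ plus the amount that it absorbs, which is at most $C$. \qed
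\end{proof}

\paragraph{\bf Probes.}
Both reductions use an integer $\Gamma$, with $\Lambda=5\Gamma$ and $K=8\Gamma W$. Some values of $u$ are called \emph{rows} and some values of $v$ \emph{columns}. Every row lies in $[\Gamma,3\Gamma]$ and is at least as large as every column. Elsewhere we make $f$ and $g$ so large that $f(u)+g(v)>2\mathcal E$ unless $u$ is a row and $v$ is a column.

Each output entry is given its own even integer $k\in[\Gamma,2\Gamma)$, and its threshold is written $Z_k$. \emph{Probe $k$} is a long activity of duration $3\Gamma$ and height
\[
h_k=2Kk+\delta_k,\qquad\delta_k=\lfloor-2\Gamma Z_k/k\rfloor\in[-2W,2W].
\]
Shifted left, it occupies the left slots $k/2+1,\dots,k/2+3\Gamma$. Shifted right, it occupies the right slots $1,\dots,3\Gamma$. At a row $u$ and a column $v$ we thus have $\LS_k=u-k/2$ and $\RS_k=v$. We will arrange that, at all rows and columns,
\begin{equation}\label{eq:target}
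f(u)+g(v)-br(u,v)-\!\!\sum_{\substack{a\text{ long,}\\\text{not a probe}}}\!\!h_a\MI_a-v\sum_kh_k=K(u-v)^2+\Gamma w(u,v),
\end{equation}
where $w$ is an integer function with $|w|\le2W$. Subtracting $h_k(\LS_k-\RS_k)$ from (\ref{eq:target}) gives
\[
T_k(u,v)=K(u-v-k)^2+\pi,\qquad\pi=\Gamma w-\delta_k(u-v-k/2).
\]
We use three properties.
\begin{enumerate}
\item[(P1)] $|\pi|\le2\Gamma W+2W\cdot3\Gamma=K$. Hence $T_k\ge0$ if $u-v\ne k$.
\item[(P2)] If $u-v=k$, then $\Gamma(w+Z_k)\le T_k<\Gamma(w+Z_k+1)$. Hence $T_k<0$ if and only if $w+Z_k<0$.
\item[(P3)] If $u-v\ge\Gamma$, every probe has minimum intersection $v$. Hence (\ref{eq:target}) is the slack of $\langle u,v\rangle$, and $T_k=h_k(\Av_k-\LS_k)$.
\end{enumerate}

\begin{proof}[of Theorem~\ref{th:conv}]
Let $\Gamma=4N$. For $0\le i,j<N$, the rows are $u=6N+2i$ and the columns are $v=2N-2j$. Then $u-v=\Gamma+2(i+j)\in[\Gamma,2\Gamma)$. Entry $l$ is given $k=\Gamma+2l$. There are no bridges.

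For each integer $r\in[\Gamma,2\Gamma]$ add a long activity of height $2K$ and duration $3\Gamma$. Its two shifts occupy the left slots $r+1,\dots,r+3\Gamma$ and the right slots $1,\dots,3\Gamma$. Its minimum intersection is $\min((u-r)^+,v)=(u-r)^+-(u-v-r)^+$. Together these activities contribute
\[
-2K\sum_r(u-r)^++K(u-v-\Gamma)(u-v-\Gamma+1)
\]
to the left side of (\ref{eq:target}). This is $K(u-v)^2$ plus a function of $u$ plus a function of $v$. So we can choose $f$ and $g$ such that (\ref{eq:target}) holds with $w=X_i+Y_j$.

By (P3), the slack is positive at all rows and columns. Every other non-empty interval of slots has slack greater than $\mathcal E$, and so adjusts nothing. Extending an interval beyond the slots only increases its slack. Thus the checker passes. By (P1)--(P3), ER raises the lower bound of probe $\Gamma+2l$ if and only if $X_i+Y_j+Z_{\Gamma+2l}<0$ for some $i+j=l$. The instance has $O(N\log(NW))$ activities and numbers polynomial in $NW$. \qed
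\end{proof}

\begin{proof}[of Theorem~\ref{th:prod}]
Let $L=8N$, $\Gamma=NL$ and $H=2KL$. The indices $i,\alpha,\beta,\beta'$ range over $\{0,\dots,N-1\}$, and $j$ ranges over $\{1,\dots,2N\}$. The rows are $u=(2N+i)L+2\beta'$ and the columns are $v=jL$. Entry $(\alpha,\beta)$ is given $k=(N+\alpha)L+2\beta$. Then
\begin{equation}\label{eq:e}
u-v-k=eL+2(\beta'-\beta),\qquad e=N+i-\alpha-j .
\end{equation}
Let $Y'(i,j)=Y_{i,N+i-j}$ if this entry exists, and $0$ otherwise. For each pair $(i,j)$ add two objects.
\begin{itemize}
\item A \emph{tile}, which is a long activity of height $H$ and duration $2N$. Its two shifts occupy the left slots $(2N+i)L+1,\dots,(2N+i)L+2N$ and the right slots $jL-2N+1,\dots,jL$.
\item A bridge from left slot $(2N+i)L$ to right slot $jL$, of positive amount
\[
6NH-\Gamma\bigl(Y'(i,j)-Y'(i-1,j)-Y'(i,j-1)+Y'(i-1,j-1)\bigr).
\]
\end{itemize}
At row $(i,\beta')$ and column $j$, the minimum energy of the tiles is $Hj(2Ni+2\beta')$. Also $br=6NH(i+1)j-\Gamma Y'(i,j)$. The sum of the two is $2Kv(u-2\Gamma+6N)-\Gamma Y'(i,j)$. On rows and columns we set
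\[
f(u)=Ku^2+\Gamma X_{i\beta'},\qquad g(v)=Kv^2+2Kv(6N-2\Gamma)+v\sum_kh_k .
\]
Then (\ref{eq:target}) holds with $w=X_{i\beta'}+Y'(i,j)$. By (\ref{eq:e}), $u-v=k$ exactly when $\beta'=\beta$ and $j=N+i-\alpha$. This column exists for every $i$, and there $w=X_{i\beta}+Y_{i\alpha}$.

\smallskip\noindent
\emph{Case 1: $X_{i\beta}+Y_{i\alpha}+Z_k<0$ for some $i$.} By (P2) and (P3), ER fails or raises the lower bound of probe $k$. So does every algorithm that dominates ER.

\smallskip\noindent
\emph{Case 2: there is no such $i$.} Then $T_k\ge0$ at all rows and columns. We build a solution in which probe $k$ takes its earliest start. Shift probe $k$ left and all other probes right. Shift tile $(i',j')$ left if $j'\le N+i'-\alpha$, and right otherwise.

The hypothesis of Lemma~\ref{lem:real}(c) is clear unless $u$ is a row and $v$ is a column. At row $(i,\beta')$ and column $j$, it says that the tiles exceed their minimum energy by at most $T_k(u,v)$.

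A tile shifted left exceeds its minimum only if $i'\le i$ and $j'>j$. This forces $j<j'\le N+i'-\alpha\le j+e$. A tile shifted right exceeds its minimum only if $i'\ge i$ and $j'\le j$. This forces $j+e\le N+i'-\alpha<j'\le j$. So at most $|e|(|e|+1)/2\le e^2$ tiles are concerned, and the excess is at most $2NHe^2=32KN^2e^2$. If $e=0$ there is no excess. If $e\ne0$, then (\ref{eq:e}) gives $|u-v-k|\ge6N|e|$, and by (P1)
\[
T_k\ge36KN^2e^2-K\ge32KN^2e^2 .
\]
So the solution exists. An algorithm that discards no solution neither fails nor raises the lower bound of probe $k$.

\smallskip\noindent
One call therefore decides all $N^2$ thresholds. The instance has $O(N^2\log(NW))$ activities and numbers polynomial in $NW$. \qed
\end{proof}

\paragraph{\bf Future work.}
Theorems~\ref{th:conv} and~\ref{th:prod} are reductions, and they do not prove that any exponent is optimal. Under Theorem~\ref{th:prod}, our exponent $3/2$ corresponds to the cubic algorithm for the $(\min,+)$-product. Alman and Vassilevska Williams~\cite{AV26} recently obtained time $O(N^{2.9995})$ for that product, and a slightly subquadratic bound for the convolution (see also~\cite{SY26}). It is open whether such methods bring the domination of ER below the exponent $3/2$.

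Our results concern one pass, and we do not bound the number of passes needed to reach a fixpoint. We have not implemented Algorithm~\ref{alg:main}, and its logarithmic factors are large. Reducing them, and measuring how much extra filtering Lemma~\ref{lem:dec} gives in a solver, remains to be done.

\begin{thebibliography}{99}

\bibitem{AB93} A.~Aggoun and N.~Beldiceanu. Extending CHIP in order to solve complex scheduling and placement problems. \emph{Math. Comput. Modelling} 17(7), 1993.

\bibitem{AV26} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

\bibitem{BLN99} P.~Baptiste, C.~Le Pape and W.~Nuijten. Satisfiability tests and time-bound adjustments for cumulative scheduling problems. \emph{Ann. Oper. Res.} 92:305--333, 1999.

\bibitem{BCKO08} M.~de Berg, O.~Cheong, M.~van Kreveld and M.~Overmars. \emph{Computational Geometry: Algorithms and Applications}, 3rd edition. Springer, 2008.

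\bibitem{Car22} J.~Carlier et al. A more powerful energetic reasoning for the cumulative scheduling problem. HAL hal-03595219, 2022.

\bibitem{CPSJ20} J.~Carlier, E.~Pinson, A.~Sahli and A.~Jouglet. An $O(n^2)$ algorithm for time-bound adjustments for the cumulative scheduling problem. \emph{European J. Oper. Res.} 286(2), 2020.

\bibitem{CSJP22} J.~Carlier, A.~Sahli, A.~Jouglet and E.~Pinson. A faster checker of the energetic reasoning for the cumulative scheduling problem. \emph{Int. J. Prod. Res.}, 2022. HAL hal-03364774.

\bibitem{DP13} A.~Derrien and T.~Petit. The energetic reasoning checker revisited. arXiv:1310.5564, 2013.

\bibitem{DP14} A.~Derrien and T.~Petit. A new characterization of relevant intervals for energetic reasoning. In \emph{CP}, 2014.

\bibitem{Gal57} D.~Gale. A theorem on flows in networks. \emph{Pacific J. Math.} 7(2), 1957.

\bibitem{OQ18} Y.~Ouellet and C.-G.~Quimper. A $O(n\log^2n)$ checker and $O(n^2\log n)$ filtering algorithm for the energetic reasoning. In \emph{CPAIOR}, 2018.

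\bibitem{OL81} M.~Overmars and J.~van Leeuwen. Maintenance of configurations in the plane. \emph{J. Comput. System Sci.} 23(2), 1981.

\bibitem{SY26} B.~Saha and C.~Ye. Simple, faster $(\min,+)$ matrix multiplication and APSP. arXiv:2610.20297, 2026.

\bibitem{Sch98} C.~Schwindt. PhD thesis (in German), Universit\"at Karlsruhe, 1998. As described in~\cite{DP13}.

\bibitem{Tes16} A.~Tesch. A nearly exact propagation algorithm for energetic reasoning in $O(n^2\log n)$. In \emph{CP}, 2016.

\bibitem{Tes18} A.~Tesch. Improving energetic propagations for cumulative scheduling. In \emph{CP}, 2018.

\bibitem{Top78} D.~M.~Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26(2), 1978.

\bibitem{VW18} V.~Vassilevska Williams and R.~Williams. Subcubic equivalences between path, matrix, and triangle problems. \emph{J. ACM} 65(5), 2018.

\end{thebibliography}
\end{document}
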